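# Critical daisy and staircase graphs: smallest singular values and slow convergence of Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakashima and Graczyk found the limiting eigenvalue distribution of Wigner matrices on daisy graphs. We study how accurately such a limit can describe the spectrum near 0. Consider the Gaussian Orthogonal Ensemble on a graph with $n$ vertices, obtained by blowing up a fixed connected non-bipartite graph (loops allowed) into classes of comparable sizes. Let $V$ be the sum of the Sinkhorn scaling factors of the graph, diagonal included, and assume $V\le n^{1-\delta}$. We prove that the smallest singular value has exact order $1/V$. On the daisy graph with $n/2$ petals this order is $n^{-3/4}$, and the Kolmogorov distance to the limit is at least of order $n^{-1/2}$. For every $k\ge2$, a homogeneous graph with $k$ equal classes gives the order $n^{-1+1/(2k)}$ and the lower bound $n^{-1/k}$.

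## 1. Introduction

This paper examines how far the limit theorem of Nakashima and Graczyk (2020) for Wigner Ensembles can be refined at the origin.

A graphical model prescribes zeros of a symmetric matrix at the non-edges of a graph, and never on the diagonal. The daisy graph $D(a,b)$, with $a+b=n$, is a clique of size $a$ joined to $b$ pairwise non-adjacent petals. Its matrices are called Vinberg matrices. Their limiting eigenvalue distribution is computed in Nakashima and Graczyk (2020, Theorem 3.1). It has an atom at 0 if $\lim a/n<1/2$, a bounded density if $\lim a/n>1/2$, and an unbounded density in the critical case. The diagonal entries do not affect it.

For full Wigner matrices with enough moments, the semicircle law predicts the order of the smallest singular value, and the mean eigenvalue distribution converges at rate $1/n$ (Götze and Tikhomirov (2016)). We show that both facts fail on the critical daisy graph, where the diagonal changes the spectrum near 0.

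The main result is Theorem 4.1. It concerns Gaussian matrices on graphs with a fixed connected non-bipartite pattern and classes of comparable sizes. It expresses the order of the smallest singular value through one number $V$, under the assumption $V\le n^{1-\delta}$. Corollary 4.3 describes the transition on daisy graphs with $a,b\ge\delta n$ and $b-a\le n^{1-\delta}$. Corollary 4.4 treats equal classes when the limit has no atom at 0. If the limiting density behaves like $|t|^{-(k-1)/(k+1)}$, the smallest singular value of the unscaled matrix has order $n^{-1+1/(2k)}$. For $k\ge2$ the convergence is then no faster than $n^{-1/k}$.

The closest earlier work is that of Krüger and Renfrew (2021), who classified the singularities at 0 for block variance profiles; see also Kolupaiev (2021). They conjectured that the smallest singular value is given by the $1/n$-quantile of the limit, which means $n^{-k/2}$ in our normalization. Ebke and Krüger (2025) computed the microscopic density for Gaussian matrices with two or three blocks. In those models the zero blocks vanish entirely. Ours have the same limiting laws and different exponents.

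For matrices on graphs, the estimate of Wegner (1981) gives the lower bounds $1/n$ for the smallest singular value and $n^{-1/(k-1)}$ for the rate. The sharp estimates of Aizenman et al. (2017) require a full Gaussian summand. Cook (2018) gives polynomial lower bounds for structured non-symmetric matrices.

Our method is to compute the law of $(U-E)^{-1}\zeta$, where $U$ is the random matrix and $\zeta$ is a Gaussian vector. Such test vectors appear in Sankar et al. (2006) and Aizenman et al. (2017), and the computation is of Kac–Rice type (cf. Azaïs and Wschebor (2009)). The density is an explicit function times a conditional absolute determinant. We never evaluate this determinant. After clearing denominators it is a polynomial of bounded degree, and a Remez inequality controls it well enough.

We treat only Gaussian entries, and we prove no upper bound on the rate of convergence. Daisy graphs with $\lim a/n<1/2$ lie outside our assumptions.

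## 2. Preliminaries

For $U\in\mathrm{Sym}(n,\mathbb R)$, let $\mathcal N(J)$ be the number of eigenvalues in an interval $J$, and let $s_{\min}(U)$ be the smallest modulus of an eigenvalue. We write $\mu_n$ for the empirical eigenvalue distribution of $U/\sqrt n$. The Kolmogorov distance $d_K$ is the supremum distance between distribution functions.

### 2.1. Graphs with a fixed pattern

Fix $\delta\in(0,1/2)$ and a connected non-bipartite graph $\Gamma$ on $\{1,\dots,K\}$. Loops are allowed and count as odd cycles. Let $S=(s_{\alpha\beta})$ be its $0$–$1$ adjacency matrix. Positive constants $c,C$ depend only on $\Gamma$ and $\delta$, and $n$ is always sufficiently large. We write $x\asymp y$ if $cy\le x\le Cy$.

A graph $G$ on $\{1,\dots,n\}$ has *pattern* $\Gamma$ if its vertices are divided into classes $I_1,\dots,I_K$ of sizes $n_\alpha\ge\delta n$, and distinct vertices $i\in I_\alpha$, $j\in I_\beta$ are adjacent exactly when $s_{\alpha\beta}=1$. The *petal classes* are those in $\mathcal P=\{\alpha:s_{\alpha\alpha}=0\}$.

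The *staircase pattern* $\Gamma_k$ has $K=k$, and $s_{\alpha\beta}=1$ exactly when $\alpha+\beta\le k+1$. The pattern $\Gamma_2$ gives daisy graphs. Staircase graphs are threshold graphs, so they have no induced path or cycle on four vertices. They are therefore homogeneous graphs in the sense of Letac and Massam (2007).

### 2.2. Gaussian matrices on $G$

The Gaussian Orthogonal Ensemble on $G$ is the symmetric matrix $U$ with independent entries $u_{ii}\sim N(0,2)$, $u_{ij}\sim N(0,1)$ on edges, and zeros elsewhere. Write $U=W+D$, where $D=\mathrm{diag}(d_i)$ consists of the diagonal entries in the petal classes. Then $W$ and $D$ are independent. The law of $W$ is invariant under orthogonal changes of basis within each class.

The spectrum of $U$ is almost surely simple, since its discriminant is a non-zero polynomial in the entries.

Let $\varphi$ be the $N(0,2)$ density. The spectral averaging identity $\int\langle e_i,1_J(U+te_ie_i^T)e_i\rangle\,dt=|J|$ gives, for any event $\mathcal B$,
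$$\mathbb E[1_{\mathcal B}\,\mathcal N(J)]\le|J|\sum_i\mathbb E\sup_{u_{ii}}\big(1_{\mathcal B}\,\varphi(u_{ii})\big).\tag{2.1}$$
In particular we have Wegner's estimate
$$\mathbb E\,\mathcal N(J)\le n|J|.\tag{2.2}$$

### 2.3. Sinkhorn scaling and the variance profile

There is a unique positive solution of
$$v_i\Big(v_i+\sum_{j\sim i}v_j\Big)=1\qquad(i=1,\dots,n),$$
because these are the critical point equations of a strictly convex coercive function of $(\log v_i)$. This is the scaling of Sinkhorn and Knopp (1967). Set
$$V=\sum_iv_i,\qquad M=V^2/n .$$
Summing the equations gives $M\ge1$.

For $z\in(0,\infty)^K$, put $|z|=\sum z_\alpha$ and $\ell_\alpha=n_\alpha-z_\alpha(Sz)_\alpha$. We call $z$ *balanced* if
$$c(1-s_{\alpha\alpha})z_\alpha^2\le n\ell_\alpha\le Cz_\alpha|z|\qquad\text{for all }\alpha .$$

**Lemma 2.1.** *Every balanced vector satisfies $|z|\asymp V$.*

*Proof.* By uniqueness, $v$ is constant on classes. Its vector of class sums is balanced, since it has $\ell_\alpha=(1-s_{\alpha\alpha})z_\alpha^2/n_\alpha$. So it suffices to compare two balanced vectors $z,z'$. By the symmetry of $S$,
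$$\sum_\alpha(\ell_\alpha-\ell'_\alpha)\log\frac{z_\alpha}{z'_\alpha}+\frac12\sum_{\alpha,\beta}s_{\alpha\beta}(z_\alpha z_\beta-z'_\alpha z'_\beta)\log\frac{z_\alpha z_\beta}{z'_\alpha z'_\beta}=0 .$$
All terms of the double sum are non-negative. Keep only $1/n$ times its diagonal terms. With $t_\alpha=n\ell_\alpha+s_{\alpha\alpha}z_\alpha^2$, we get
$$\sum_\alpha(t_\alpha-t'_\alpha)\log(z_\alpha/z'_\alpha)\le0,\qquad cz_\alpha^2\le t_\alpha\le Cz_\alpha|z| .$$
Since $\log x\le x$, each summand is at least $-C|z||z'|$. If $|z|/|z'|$ is large, the summand with the largest $z_\alpha$ is at least $c|z|^2$. Hence $|z|\le C|z'|$, and the roles can be exchanged. ∎

**Corollary 2.2.** *Let $\mu$ be the law associated to the step variance profile with values $s_{\alpha\beta}$ and step lengths $n_\alpha/n$. If $\eta>0$ and $\int(t^2+\eta^2)^{-1}\mu(dt)=n$, then $V\asymp n^{3/2}\eta$.*

*Proof.* At the point $i\eta$, the variance profile equation (Nakashima and Graczyk (2020, Theorem 2.3)) has the solution $(iu_\alpha)$, where $u_\alpha>0$ and
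$$u_\alpha\Big(\eta+\sum_\beta s_{\alpha\beta}\frac{n_\beta}{n}u_\beta\Big)=1,\qquad\sum_\alpha\frac{n_\alpha}{n}u_\alpha=n\eta .$$
The vector $z_\alpha=n_\alpha u_\alpha/\sqrt n$ has $|z|=n^{3/2}\eta$ and $n\ell_\alpha=z_\alpha|z|$. Thus it is balanced. ∎

From here through Section 4.2 we assume
$$V\le n^{1-\delta},\quad\text{that is,}\quad M\le n^{1-2\delta}.\tag{2.3}$$

**Lemma 2.3.** *There is a balanced $z$ such that, with $\kappa=Sz$ and $d\sim N(0,2)$,*
$$\ell_\alpha=n_\alpha\,\mathbb E\frac{d^2}{\kappa_\alpha^2+d^2}\quad(\alpha\in\mathcal P),\qquad\ell_\alpha=0\quad(\alpha\notin\mathcal P).$$

*Proof.* The function $F(x)=\mathbb E\,x/(x^2+d^2)=\int_0^\infty e^{-xt-t^2}dt$ decreases strictly to 0. For $0<x\le F(1)$ put $\tilde F(x)=1-xF^{-1}(x)$, so that $\tilde F(x)\asymp x^2$. Extend $\tilde F$ continuously as a multiple of $x^2$.

Adapting the variational principle of Ajanki et al. (2019), let $z$ minimize the coercive function
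$$\frac12z^TSz-\sum_\alpha n_\alpha\log z_\alpha+\sum_{\alpha\in\mathcal P}n_\alpha\int_0^{z_\alpha/n_\alpha}\tilde F(x)\frac{dx}x .$$
Then $\ell_\alpha=(1-s_{\alpha\alpha})n_\alpha\tilde F(z_\alpha/n_\alpha)$, so $z$ is balanced. By Lemma 2.1 and (2.3), $z_\alpha/n_\alpha\le F(1)$. Hence $\kappa_\alpha=F^{-1}(z_\alpha/n_\alpha)$ for $\alpha\in\mathcal P$, which gives the formula. ∎

We fix this vector $z$. It satisfies
$$|z|\asymp V,\qquad\ell_\alpha\le CM,\qquad z_\alpha\kappa_\alpha\asymp n,\qquad cn/V\le z_\alpha,\kappa_\alpha\le CV .\tag{2.4}$$
For $\alpha\in\mathcal P$ and $i\in I_\alpha$, put $w_i=(1+d_i^2/\kappa_\alpha^2)^{-1}$ and
$$\bar\chi_\alpha=\frac{\kappa_\alpha\ell_\alpha}{z_\alpha}=\frac{\kappa_\alpha^2\ell_\alpha}{n_\alpha-\ell_\alpha}=\frac{\mathbb E\,w_id_i^2}{\mathbb E\,w_i}=2+o(1).\tag{2.5}$$

### 2.4. A polynomial inequality

Let $Q$ be a real polynomial of degree at most $p$ on $\mathbb R^m$. Brudnyi and Ganzburg (1973) proved that
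$$\sup_B|Q|\le(4m|B|/|B'|)^p\sup_{B'}|Q|$$
for every convex body $B$ and measurable $B'\subset B$.

Let $B$ be a ball, and let $B'$ be its subset where $|Q|$ is at most twice its mean over $B$. Apply the inequality to this pair, and then with $m=1$ on lines through the centre. For $x$ in the concentric ball $R\ge1$ times larger, we obtain
$$|Q(x)|\le2(32mR)^p\,\frac1{|B|}\int_B|Q| .\tag{2.6}$$
If $Q$ is random, the same bound holds for $\mathbb E|Q|$.

## 3. The solution of a random linear system

Let $\zeta$ be a standard Gaussian vector independent of $U$, and put $\psi_E=(U-E)^{-1}\zeta$ for $E\in\mathbb R$. For $\psi\in\mathbb R^n$, let $\psi_\alpha$ be its projection on the coordinates in $I_\alpha$, and define
$$r_\alpha=\|\psi_\alpha\|^2,\quad\theta_\alpha=\frac{\psi_\alpha}{\|\psi_\alpha\|},\quad\tau_\alpha=\langle\theta_\alpha,D\theta_\alpha\rangle,\quad\chi_\alpha=\|D\theta_\alpha\|^2-\tau_\alpha^2 .$$

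Put $u_0=n^{-1/2}\log^3n$. We call $D$ *regular* if the following hold in each petal class:

- $\max|d_i|\le\log n$;
- $|\sum w_id_i|+|\sum w_i(d_i^2-\bar\chi_\alpha)|\le nu_0$;
- each of the sets $I_\pm=\{i\in I_\alpha:\pm d_i\ge1\}$ has at least $n_\alpha/10$ elements.

Both sums are centred, by symmetry and (2.5). Fix $i$. By Bernstein's inequality, with probability at least $1-e^{-c\log^2n}$ the entries other than $u_{ii}$ make $D$ regular for every value $|u_{ii}|\le\log n$. Together with (2.1), this gives
$$\mathbb P(D\text{ irregular})\le1/n,\qquad\mathbb E[\mathcal N(J);D\text{ irregular}]\le|J| .\tag{3.1}$$
In the rest of this section $D$ is fixed and regular, and $\mathbb P_D$ is the conditional probability.

### 3.1. Measures on spheres

**Lemma 3.1.** *For $\alpha\in\mathcal P$, the measure $\chi_\alpha^{-\ell_\alpha/2}d\theta_\alpha$ on the unit sphere of $\mathbb R^{I_\alpha}$ is finite. Its normalization $\nu_\alpha$ satisfies*
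$$\nu_\alpha(\chi_\alpha<1)\le\exp(-n^{1-\delta}).$$
*If $|\tau^*|\le n^{-\delta}$ and $u=|\tau^*|+u_0$, then the set*
$$\Theta_\alpha=\{|\tau_\alpha-\tau^*|\le1/n,\ |\chi_\alpha-\bar\chi_\alpha|\le Cu\}$$
*has $\nu_\alpha(\Theta_\alpha)\ge e^{-Cnu^2}$.*

*Proof.* Drop the index $\alpha$, and put $m=n_\alpha$ and $\chi'=\chi+\tau^2$. We compare $\nu$ with the direction of a Gaussian vector, as Kent et al. (2018) do for the Bingham law.

Let $g$ be standard Gaussian in $\mathbb R^m$, and let $\theta$ be the direction of $(\sqrt{w_i}\,g_i)$. Its density is proportional to $(\kappa^2+\chi')^{-m/2}$. By (2.5), the measure in the statement is obtained, up to a constant, by weighting this law with
$$\Xi=\Big(1+\frac\ell m\Big(\frac{\chi'}{\bar\chi}-1\Big)\Big)^{m/2}\Big(\frac\chi{\bar\chi}\Big)^{-\ell/2}.$$
Concavity of the logarithm gives
$$0\le\log\Xi\le\frac\ell2\Big(\frac{\chi'}{\bar\chi}-1-\log\frac\chi{\bar\chi}\Big).\tag{3.2}$$

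Put $\Delta=|\tau|+|\chi'-\bar\chi|$, and note that $1/2\le w_i\le1$. Apply Bernstein's inequality to $\sum w_ig_i^2$, $\sum w_id_ig_i^2$ and $\sum w_i(d_i^2-\bar\chi)g_i^2$. By regularity,
$$\mathbb P(\Delta>t)\le Ce^{-ct^2/u_0^2}\qquad(0<t\le1).$$
On $\{\Delta\le1/2\}$ we have $\chi>1$ and $\log\Xi\le C\ell\Delta^2$. Since $\ell u_0^2\to0$, it follows that $\mathbb E[\Xi;\Delta\le1/2]\le C$.

Next, $\chi=\sum(d_i-\tau)^2\theta_i^2\ge\min_\pm\sum_{I_\pm}\theta_i^2$. Each of the last two sums is at least half of a $\mathrm{Beta}(j/2,(m-j)/2)$ variable with $j\ge m/10$. As $\ell=o(m)$, we get $\mathbb E\chi^{-\ell}\le2C^\ell$. Now (3.2) and the Cauchy–Schwarz inequality give
$$\mathbb E[\Xi;\Delta>1/2]\le C\exp(C\ell\log^2n-c/u_0^2)\le\exp(-n^{1-\delta}).$$
Thus $1\le\mathbb E\,\Xi\le C$. This proves finiteness and the first bound, and shows that $\nu(\Theta)\ge c\,\mathbb P(\theta\in\Theta)$.

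Let $\mathcal F$ be the event
$$\Delta\le Cu_0,\qquad\|g\|^2\le2m,\qquad\big|\|g_{I_+}\|^2-|I_+|\big|\le nu_0 .$$
It has probability at least $1/2$. Obtain $g^t$ from $g$ by multiplying the coordinates in $I_+$ by $e^{t/2}$. Along this path,
$$\frac{d\tau}{dt}=\sum_{I_+}(d_i-\tau)\theta_i^2,\qquad\Big|\frac{d\chi'}{dt}\Big|\le\chi' .$$
On $\mathcal F$ we therefore have $d\tau/dt\asymp1$ as long as $|t|\le1$ and $|\tau|\le1/2$. So $\tau$ reaches $\tau^*$ at a time $|t|\le Cu$, and $\theta(g^t)\in\Theta$ on a time interval of length $c/n$ around it.

The density of the law of $g$ relative to that of $g^t$, evaluated at $g^t$, is
$$\exp\big(|I_+|t/2-(e^t-1)\|g_{I_+}\|^2/2\big).$$
On $\mathcal F$ this is at least $e^{-Cnu^2}$ for $|t|\le Cu$. Hence $\mathbb P(\theta\in\Theta)\ge e^{-Cnu^2}\mathbb P(\mathcal F,\ \theta(g^t)\in\Theta)$. Integrating over these $t$ proves the second bound, since $nu^2\ge\log^6n$. ∎

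For $\alpha\notin\mathcal P$, let $\nu_\alpha$ be the uniform law on the sphere. We define a measure on $\mathbb R^n$ by
$$\mathfrak m(d\psi)=\prod_\alpha\frac{dr_\alpha}{r_\alpha}\,\nu_\alpha(d\theta_\alpha).$$
Its Lebesgue density is proportional to $\prod_\alpha r_\alpha^{-n_\alpha/2}\prod_{\mathcal P}\chi_\alpha^{-\ell_\alpha/2}$.

### 3.2. The density of $\psi_E$

Set
$$p_\alpha=1+(Sr)_\alpha,\quad y_\alpha=r_\alpha/z_\alpha,\quad\gamma_\alpha=p_\alpha/\kappa_\alpha,\quad f_\alpha=r_\alpha(\tau_\alpha-E).$$
Let $L$ be the symmetric $K\times K$ matrix with
$$x^TLx=\sum_\alpha r_\alpha x_\alpha^2+\frac12\sum_{\alpha,\beta}s_{\alpha\beta}r_\alpha r_\beta(x_\alpha+x_\beta)^2 .$$
Since $\Gamma$ is connected and non-bipartite, and since a loop at $\alpha$ contributes $2r_\alpha^2x_\alpha^2$, we have
$$\|L^{-1}\|\le C(\min_\alpha r_\alpha)^{-2},\qquad(L^{-1})_{\alpha\alpha}\le r_\alpha^{-2}\quad(\alpha\notin\mathcal P).\tag{3.3}$$
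With $\omega(x)=x-1-\log x$, define
$$H(\psi)=\sum_{\alpha,\beta}s_{\alpha\beta}z_\alpha z_\beta\,\omega\Big(\frac{y_\beta}{\gamma_\alpha}\Big)+\sum_\alpha\frac{z_\alpha}{\gamma_\alpha}+\sum_{\alpha\in\mathcal P}\ell_\alpha\,\omega\Big(\frac{y_\alpha\chi_\alpha}{\gamma_\alpha\bar\chi_\alpha}\Big)+f^TL^{-1}f .\tag{3.4}$$
Every term here is non-negative.

**Proposition 3.2.** *Under $\mathbb P_D$, the law of $\psi_E$ is*
$$e^{-H(\psi)/2}\,h(r)\,\Phi(\psi)\,\mathfrak m(d\psi).$$
*Here $\Phi=\mathbb E|Q|$ for a random polynomial $Q$ on $\mathbb R^n$ of degree at most $C$, and $\log h$ is a $C$-Lipschitz function of $(\log r_\alpha)$.*

*Proof.* Put $A=D-E$, and fix $\psi$ with all $r_\alpha>0$. Let $\Psi$ be the $n\times K$ matrix with columns $\psi_\alpha$, and let $\Lambda$ be the diagonal matrix equal to $p_\alpha$ on $I_\alpha$. The vector $Y=(W+A)\psi-\zeta$ is Gaussian, with mean $A\psi$ and covariance $\Sigma=\Lambda+\Psi S\Psi^T$. By a change of variables and Bayes' formula, the Lebesgue density of $\psi_E$ at $\psi$ is
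$$\det(2\pi\Sigma)^{-1/2}\,e^{-\frac12\psi^TA\Sigma^{-1}A\psi}\;\mathbb E\big[\,|\det(W+A)|\;\big|\;Y=0\big].\tag{3.5}$$

On the orthogonal complement of $\psi_\alpha$ in $\mathbb R^{I_\alpha}$, the matrix $\Sigma$ acts as $p_\alpha$. Moreover $\Sigma\Psi=\Psi N$, where $N=\mathrm{diag}(p)+S\,\mathrm{diag}(r)$, and $\Psi^T\Sigma\Psi=\mathrm{diag}(r)N=L$. Consequently,
$$\det\Sigma=\det N\prod_\alpha p_\alpha^{n_\alpha-1},\qquad\Sigma^{-1}=\Lambda^{-1}-\Psi N^{-1}S\Psi^T\Lambda^{-1},$$
$$\psi^TA\Sigma^{-1}A\psi=\sum_{\alpha\in\mathcal P}\frac{r_\alpha\chi_\alpha}{p_\alpha}+f^TL^{-1}f .$$

By Gaussian regression, conditioning on $Y=0$ amounts to subtracting from $W$ the matrix
$$\sum_{\alpha,\beta}s_{\alpha\beta}(\xi_\alpha\psi_\beta^T+\psi_\beta\xi_\alpha^T),\qquad\xi=\Sigma^{-1}Y .$$
This matrix has rank at most $2K$. Expanding in its minors, we see that the conditioned determinant is a polynomial of degree at most $2K$ in its entries.

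Put $q=\det N\prod p_\alpha$. Both $q$ and the entries of $q\Sigma^{-1}$ are polynomials in $\psi$ of bounded degree. Hence $q^{2K}$ times the conditioned determinant is a polynomial $Q(\psi)$ of bounded degree, with coefficients depending on $W$ and $\zeta$.

Take for $h$ a constant multiple of $q^{-2K}(\prod p_\alpha/\det N)^{1/2}$. Multiplying the $r_\alpha$ by factors in $[e^{-t},e^t]$ changes each $p_\alpha$, and the quadratic form $L$, by a factor at most $e^{2t}$. This gives the Lipschitz property.

Finally we identify the exponent. Since $S$ is symmetric and $z_\alpha\kappa_\alpha=n_\alpha-\ell_\alpha$, the first two sums in (3.4) add up to $\sum(n_\alpha-\ell_\alpha)\log(\gamma_\alpha/y_\alpha)$. By (2.5), $\ell_\alpha y_\alpha\chi_\alpha/(\gamma_\alpha\bar\chi_\alpha)=r_\alpha\chi_\alpha/p_\alpha$. Therefore
$$H=\sum_\alpha n_\alpha\log\frac{p_\alpha}{r_\alpha}+\psi^TA\Sigma^{-1}A\psi-\sum_{\alpha\in\mathcal P}\ell_\alpha\log\chi_\alpha+\text{const}.\tag{3.6}$$
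Comparison with (3.5) completes the proof. ∎

We record two consequences of (3.4). First, $x\le2\omega(x)+2$ gives
$$r_\alpha\chi_\alpha/p_\alpha\le2H+2\ell_\alpha\qquad(\alpha\in\mathcal P).\tag{3.7}$$
Second, $|\log x|\le1+\omega(x)$ and (2.4) give $|\log(y_\beta/\gamma_\alpha)|\le1+CHM/n$ whenever $s_{\alpha\beta}=1$. The bipartite double cover of $\Gamma$ is connected, and $\sum z_\alpha y_\alpha=\|\psi\|^2$. Hence, for all $\alpha$,
$$\Big|\log\frac{|z|\,y_\alpha}{\|\psi\|^2}\Big|+\Big|\log\frac{|z|\,\gamma_\alpha}{\|\psi\|^2}\Big|\le C\Big(1+\frac{HM}n\Big).\tag{3.8}$$

### 3.3. A tail bound for $H$

Set
$$E_*=\max\big(V/n,\ n^2/V^3\big),\qquad\mathcal L=\log^6n+\min(n,M^2)\,E^2 .$$

**Proposition 3.3.** *Let $|E|\le E_*$, $T\ge V$ and $\mathcal R=\{T/n^2\le\|\psi\|\le2T\}$. For $x\ge0$,*
$$\mathbb P_D(\psi_E\in\mathcal R,\ H>x)\le e^{C\mathcal L-x/4}\;\mathbb P_D(\|\psi_E\|\ge T/2),$$
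$$\mathbb P_D\big(\psi_E\in\mathcal R,\ \min_{\mathcal P}\chi_\alpha<1\big)\le e^{C\mathcal L-n^{1-\delta}}\;\mathbb P_D(\|\psi_E\|\ge T/2).$$

*Proof.* Put $\bar y=T^2/|z|$ and $Z=h(\bar yz)\sup_{\|\psi\|\le2T}\Phi$. We first bound the probability on the right from below.

If $M>\sqrt n$, then $|E|\le V/n\le n^{-\delta}$, and we take $\tau^*=E$ in Lemma 3.1. Otherwise we take $\tau^*=0$. In both cases $nu^2\le2\mathcal L$. Define
$$\mathcal G=\{|\log(y_\alpha/\bar y)|\le1/n\ \text{ for all }\alpha,\quad\theta_\alpha\in\Theta_\alpha\ \text{ for }\alpha\in\mathcal P\}.$$
Then $\mathfrak m(\mathcal G)\ge e^{-C\mathcal L}$.

Let $\mathcal G'$ be the union of the balls of radius $Tn^{-5}$ centred in $\mathcal G$. On $\mathcal G$ we have $r_\alpha\ge cT^2/n$. So $\log r_\alpha$, $\tau_\alpha$ and $\chi_\alpha$ vary by $O(n^{-4})$ on each ball, and the density of $\mathfrak m$ varies by a bounded factor. Apply (2.6) to each ball, integrate over the centres and use Fubini's theorem. We obtain
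$$\mathfrak m(\mathcal G)\sup_{\|\psi\|\le2T}\Phi\le n^C\int_{\mathcal G'}\Phi\,d\mathfrak m .$$

By (2.4), $\bar y\kappa_\alpha\ge cn$, so $y_\beta/\gamma_\alpha=1+O(1/n)$ on $\mathcal G'$. There the first two sums in (3.4) are $O(1)$, and the third is $O(nu^2)$. Also $\max r_\alpha\le CM\min r_\alpha$, so (3.3) gives
$$f^TL^{-1}f\le CM^2\sum_{\alpha\in\mathcal P}(\tau_\alpha-E)^2+CE^2\le C\mathcal L .$$
Thus $H\le C\mathcal L$ on $\mathcal G'$. Since $\mathcal G'\subset\{\|\psi\|\ge T/2\}$, Proposition 3.2 yields
$$\mathbb P_D(\|\psi_E\|\ge T/2)\ge e^{-C\mathcal L}Z.\tag{3.9}$$

Now let $t=\max_\alpha|\log(y_\alpha/\bar y)|$. On $\mathcal R$, (3.8) and (2.3) give $t\le C\log n+Cn^{-2\delta}H$. Since $h(r)\le h(\bar yz)e^{Ct}$, we have
$$e^{-H/2}h\,\Phi\le n^CZ\,e^{-H/4}e^{-t}\quad\text{on }\mathcal R .$$
The integral of $e^{-t}$ against $\prod dr_\alpha/r_\alpha$ is a constant. Both assertions follow from (3.9) and Lemma 3.1. ∎

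## 4. Eigenvalues near the origin

**Theorem 4.1.** *Let $U$ be the Gaussian Orthogonal Ensemble on a graph with a connected non-bipartite pattern $\Gamma$ and classes of sizes at least $\delta n$. Assume $V\le n^{1-\delta}$. Then the following hold for sufficiently large $n$.*

*(i) For every interval $J\subset[-E_*,E_*]$, where $E_*=\max(V/n,\,n^2/V^3)$,*
$$\mathbb E\,\mathcal N(J)\le CV|J| .$$

*(ii) For $2\le t\le n^\delta$,*
$$\mathbb P\Big(s_{\min}(U)\le\frac1{tV}\Big)\le\frac Ct,\qquad\mathbb P\Big(s_{\min}(U)\ge\frac tV\Big)\le\frac{C\log t}t .$$

### 4.1. The mean density

Let $\lambda_j$ and $\phi_j$ be the eigenvalues and unit eigenvectors of $U$. The next lemma is a block version of the density bound of Aizenman et al. (2017). Its proof uses the rotation argument of Kane (2011).

**Lemma 4.2.** *For every interval $J$,*
$$\mathbb E\sum_{\lambda_j\in J}\big(r(\phi_j)^TS\,r(\phi_j)\big)^{1/2}\le C\sqrt n\,|J| .$$

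*Proof.* Let $x$ be a unit vector supported in $I_\alpha$, and put $\Pi=I-xx^T$. The matrix $X=W-\Pi W\Pi$ is independent of $\Pi W\Pi$. Take an independent copy $X'$ and set
$$U_t=D+\Pi W\Pi+X\cos t+X'\sin t .$$
For each $t$, the matrices $U_t$ and $\dot U_t$ are independent, with the laws of $U$ and $X$.

The moving part has rank at most 2, so $\det(U_t-E)$ is a trigonometric polynomial of degree at most 2. For all but finitely many $E$ it is non-zero, and then it has at most four zeros per period, with multiplicity. Choosing the eigenvalues analytic in $t$, we get
$$\int_0^{2\pi}\sum_j1_J(\lambda_j(t))\,|\dot\lambda_j(t)|\,dt\le4|J| .$$
Given $U_t$, the derivative $\dot\lambda_j=\phi_j^T\dot U_t\phi_j$ is centred Gaussian, with variance at least $2\langle x,\phi_j\rangle^2(Sr(\phi_j))_\alpha$. Hence
$$\mathbb E\sum_{\lambda_j\in J}|\langle x,\phi_j\rangle|\,(Sr(\phi_j))_\alpha^{1/2}\le C|J| .$$
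The average of $|\langle x,\phi_j\rangle|$ over $x$ is at least $c\,(r_\alpha(\phi_j)/n)^{1/2}$. Summing over $\alpha$ proves the lemma. ∎

*Proof of Theorem 4.1 (i).* For $|E|\le E_*$ we have $\mathcal L\le2\max(M,n/M)$. Put $x_1=C_1\max(M,n/M)$, with $C_1$ so large that the first exponent in Proposition 3.3 is at most $-2\sqrt n$ at $x=x_1$. For a small constant $c_1$, consider the open symmetric cone
$$\mathcal O=\{\psi:\ r^TSr<c_1\|\psi\|^4/M\}.$$

Suppose that $H(\psi)\le x_1$ and $\|\psi\|\ge n$.

If $M\le\sqrt n$, then (3.8) shows that all $y_\alpha$ are comparable. Thus $r^TSr/\|\psi\|^4\asymp z^TSz/|z|^2\asymp1/M$, and $\psi\notin\mathcal O$.

If $M>\sqrt n$, suppose in addition that $\min_{\mathcal P}\chi_\alpha\ge1$. Then $r_\alpha\le CMp_\alpha$, by (3.7) for $\alpha\in\mathcal P$ and trivially for the other classes. So
$$\|\psi\|^4\le K\sum_\alpha r_\alpha^2\le CM\big(\|\psi\|^2+r^TSr\big),$$
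and again $\psi\notin\mathcal O$. In this case $\mathcal L\le2M$ and $n^{1-\delta}\ge n^\delta M$, so the second exponent in Proposition 3.3 is also at most $-2\sqrt n$.

By (2.2), $\mathbb P(\|\psi_E\|\ge T/2)\le4n^{3/2}/T$. Therefore, for $T\ge n$ and $E\in J$,
$$T\,\mathbb P\big(T\le\|\psi_E\|\le2T,\ \psi_E\in\mathcal O,\ D\text{ regular}\big)\le1.\tag{4.1}$$

Near a simple eigenvalue, $\psi_E=\langle\zeta,\phi_j\rangle\phi_j/(\lambda_j-E)+O(1)$. The nearby energies with $T\le\|\psi_E\|\le2T$ form a set of length $(|\langle\zeta,\phi_j\rangle|+o(1))/T$ as $T\to\infty$. If $\phi_j\in\mathcal O$, then $\psi_E\in\mathcal O$ on this set for large $T$. Integrate (4.1) over $J$ and let $T\to\infty$. Fatou's lemma gives
$$\mathbb E\big[\#\{j:\lambda_j\in J,\ \phi_j\in\mathcal O\};\ D\text{ regular}\big]\le C|J| .$$
By Lemma 4.2, the eigenvalues with $\phi_j\notin\mathcal O$ contribute at most $C\sqrt{nM}\,|J|=CV|J|$. Irregular $D$ are covered by (3.1). ∎

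### 4.2. Existence of a small eigenvalue

*Proof of Theorem 4.1 (ii).* The first inequality follows from (i), since $1/V\le E_*$. For the second, take $E=0$. We claim that
$$\mathbb P(\|\psi_0\|\le\varepsilon V)\le Ce^{-c/\varepsilon^2}+C/n\qquad(0<\varepsilon\le1/2).\tag{4.2}$$

We have $\|\psi_0\|\ge\|\zeta\|/\|U\|$ and $\mathbb E\,\mathrm{tr}\,U^2\le2n^2$. So the event $\|\psi_0\|<V/n^2$ has probability $O(1/n)$. Put $x_0=\log^7n$. By (3.1) and Proposition 3.3 with $T=V$, it remains to bound $\mathbb P_D(\|\psi_0\|\le\varepsilon V,\ H\le x_0)$ for regular $D$.

We work on a fixed ray, parametrized by $\rho=\|\psi\|$. By (3.6),
$$\frac{dH}{d\log\rho^2}=-\sum_\alpha\frac{n_\alpha}{p_\alpha}+\|\Sigma^{-1}D\psi\|^2=-\sum_\alpha\frac{n_\alpha}{p_\alpha}+\sum_{\alpha\in\mathcal P}\frac{r_\alpha\chi_\alpha}{p_\alpha^2}+\|\Psi L^{-1}f\|^2 .$$
Consider a point with $H\le x_0$. By (3.8), $y_\alpha\asymp\gamma_\alpha\asymp\rho^2/V$. Hence
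$$\sum_\alpha\frac{n_\alpha}{p_\alpha}\asymp\frac{V^2}{\rho^2},\qquad\min_\alpha r_\alpha\ge\frac{c\rho^2}M .$$
By (3.7), $r_\alpha\chi_\alpha/p_\alpha=o(n)$, so the second sum is negligible against the first. By (3.3) and (2.3),
$$\|\Psi L^{-1}f\|^2\le\rho^2\|L^{-1}\|\,f^TL^{-1}f\le CM^2x_0/\rho^2=o(V^2/\rho^2).$$
Thus the derivative is at most $-cV^2/\rho^2$ wherever $H\le x_0$. In particular, the inequality $H\le x_0$ persists as $\rho$ increases. If it holds at some $\rho\le V/2$, then
$$H(\rho)-H(\rho')\ge cV^2/\rho^2\qquad\text{for all }\rho'\in[V,2V].$$

For these points we also have $h(\rho)\le(2V/\rho)^Ch(\rho')$. By (2.6) with $m=1$, $\Phi(\rho)$ is at most $C$ times the mean of $\Phi$ over $[V,2V]$. The measure $\mathfrak m$ induces $d\rho/\rho$ on each ray. So the mass of $\{\rho\le\varepsilon V,\ H\le x_0\}$ on the ray is at most
$$C\int_0^{\varepsilon V}(V/\rho)^Ce^{-cV^2/\rho^2}\frac{d\rho}\rho\le Ce^{-c'/\varepsilon^2}$$
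times the mass of $[V,2V]$. Integrating over rays proves (4.2).

Finally, $\mathbb E[\|\psi_0\|^2\mid U]=\sum\lambda_j^{-2}$. Use (i) inside $[-E_*,E_*]$ and (2.2) outside. Since $n/E_*\le V^3/n\le V^2/t$, we obtain
$$\mathbb E\big[\|\psi_0\|^2;\ s_{\min}\ge t/V\big]\le\frac{CV^2}t+\frac{2n}{E_*}\le\frac{CV^2}t .$$
Markov's inequality and (4.2) now give
$$\mathbb P(s_{\min}\ge t/V)\le Ce^{-c/\varepsilon^2}+\frac Cn+\frac C{t\varepsilon^2}.$$
We conclude by taking for $\varepsilon^{-2}$ a large multiple of $\log t$. ∎

### 4.3. Applications to Vinberg matrices and staircase graphs

We say that $s_{\min}(U)$ *has order* $x_n$ if both $s_{\min}(U)/x_n$ and its reciprocal are tight.

**Corollary 4.3.** *Let $U$ be the Gaussian Orthogonal Ensemble on $D(a,b)$, where $a,b\ge\delta n$ and $b-a\le n^{1-\delta}$. Then $s_{\min}(U)$ has order*
$$\begin{cases}\sqrt{a-b}\,/\,n&(a-b\ge\sqrt n),\\ n^{-3/4}&(|a-b|\le\sqrt n),\\ 1/\sqrt{n(b-a)}&(b-a\ge\sqrt n).\end{cases}$$

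*Proof.* Let $z_1,z_2$ be the class sums of $v$. Then $z_1V=a$ and $z_1z_2+z_2^2/b=b$, so
$$a-b=z_1^2-z_2^2/b .$$
Since $V^2\ge n$, the number $z_2=V(1-a/V^2)$ lies in $[bV/n,V]$. The two terms on the right thus have orders $n/M$ and $M$, and their product has order $n$. In the three cases this forces $M\asymp n/(a-b)$, $M\asymp\sqrt n$ and $M\asymp b-a$, respectively. Theorem 4.1 applies with a smaller $\delta$, and $V=\sqrt{nM}$. ∎

Now let all classes have size $n/K$, so that the limit $\mu$ of $\mu_n$ depends only on $\Gamma$. Suppose that $\mu$ has no atom at 0. By Krüger and Renfrew (2021, Proposition 2.1 and Theorem 2.8), there is an integer $k\ge1$ such that the density of $\mu$ is asymptotic to a positive multiple of
$$|t|^{-(k-1)/(k+1)}\qquad(t\to0).\tag{4.3}$$
For the staircase pattern $\Gamma_k$ this integer is $k$; see also Kolupaiev (2021). Thus every $k$ occurs for a homogeneous graph.

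**Corollary 4.4.** *Let $U$ be the Gaussian Orthogonal Ensemble on a graph with equal classes and a connected non-bipartite pattern. Assume $\mu(\{0\})=0$, and let $k$ be as in (4.3).*

*(i) The smallest singular value $s_{\min}(U)$ has order $n^{-1+1/(2k)}$.*

*(ii) For $0<\varepsilon\le c$ and $J_\varepsilon=\{|t|\le\varepsilon n^{-(k+1)/(2k)}\}$,*
$$\mathbb E\,\mu_n(J_\varepsilon)\le C\varepsilon\,n^{-1/k},\qquad\mu(J_\varepsilon)\asymp\varepsilon^{2/(k+1)}n^{-1/k}.$$

*(iii) If $k\ge2$, then $d_K(\mathbb E\mu_n,\mu)\ge cn^{-1/k}$ and, for all $x>0$,*
$$\mathbb P\big(d_K(\mu_n,\mu)\le xn^{-1/k}\big)\le Cx^{(k-1)/2}.$$

*Proof.* By (4.3), $\int(t^2+\eta^2)^{-1}\mu(dt)\asymp\eta^{-2k/(k+1)}$ for small $\eta$. Corollary 2.2 gives $V\asymp n^{1-1/(2k)}$, so Theorem 4.1 applies and yields (i). For small $\varepsilon$ we have $\sqrt n\,J_\varepsilon\subset[-V/n,V/n]$. Hence (ii) follows from Theorem 4.1 (i) and (4.3).

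The masses that two measures give to an interval differ by at most $2d_K$. Taking a small fixed $\varepsilon$ in (ii) proves the first part of (iii). For the second we may assume that $x$ is small. Choose $\varepsilon\asymp x^{(k+1)/2}$ with $\mu(J_\varepsilon)=4xn^{-1/k}$. The event in question implies $\mu_n(J_\varepsilon)\ge2xn^{-1/k}$, and Markov's inequality finishes the proof. ∎

**Remark 4.5.** For $k\ge2$, part (ii) rules out a local law for $\mu$ at the origin on scales $o(n^{-(k+1)/(2k)})$. This happens although $\mu$ predicts a number of eigenvalues of order $n^{1-1/k}$ on the scale $n^{-(k+1)/(2k)}$.

**Remark 4.6.** The critical daisy graph has $k=2$, so the singularity is $|t|^{-1/3}$. The proof of Theorem 3.1 in Nakashima and Graczyk (2020) mentions the exponent $-1/2$. Their cubic equation shows that the Stieltjes transform has modulus of order $|z|^{-1/3}$ as $z\to0$, in agreement with (4.3). The statement of their theorem is unaffected.

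## 5. Gaussian Ensembles on triangular graphs

Corollary 4.4 shows that no power rate of convergence holds for all homogeneous graphs. If the number of steps grows with $n$, the elementary estimate (2.2) already gives a single sequence with no power rate.

Join distinct vertices $i,j$ when $i+j\le n+1$. The variance profile is $1_{\{x+y\le1\}}$. Up to reversing the columns, this is the profile of a triangular matrix. The expansion of moments over plane trees therefore shows that the image of the limit $\mu$ under $t\mapsto t^2$ is the Dykema–Haagerup measure. Its density $\phi$ satisfies (Dykema and Haagerup (2004, Theorem 8.9))
$$\phi\Big(\frac{\sin x}xe^{x\cot x}\Big)=\frac1\pi\sin x\;e^{-x\cot x}\qquad(0<x<\pi).$$
Letting $x\to\pi$ gives $\phi(y)\sim1/(y\log^2y)$ as $y\to0$. Hence $\mu([-1/n,1/n])\sim1/(2\log n)$.

Estimate (2.2) holds for every graph and gives $\mathbb E\,\mu_n([-1/n,1/n])\le2n^{-1/2}$. Consequently $d_K(\mu_n,\mu)\ge1/(5\log n)$ with probability tending to 1.
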